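# A Short Proof of a Risk Tail Bound for On-Line Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Cesa-Bianchi and Gentile's tail bound for the risk of a hypothesis selected by penalized empirical risk from the ensemble of an on-line algorithm. As in their theorem, the examples are i.i.d., the loss takes values in $[0,1]$, and the algorithm is arbitrary. The selection rule is unchanged, and two constants become smaller. The proof applies one elementary martingale inequality under two different filtrations.

## 1 Introduction

This paper concerns the problem of extracting one good hypothesis from a run of an on-line learner on $n$ i.i.d. examples, with losses in $[0,1]$. Cesa-Bianchi and Gentile [3] test each hypothesis on the examples that come after it, add a penalty, and keep the hypothesis with the lowest score. Their main result [3, Theorem 4] shows that, at any fixed confidence level, its risk is at most
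$$
M_n+O\left(\frac{(\ln n)^2}{n}+\sqrt{\frac{M_n\ln n}{n}}\right),
$$
where $M_n$ is the learner's average loss. They leave the simplification of their analysis as an open problem, and we know of no proof of the theorem other than theirs.

The analysis in [3], like its predecessor [2], passes through the true risks of the whole ensemble. It bounds their average by the on-line loss, using Bernstein's inequality for martingales. It then proves an oracle inequality comparing the selected hypothesis with the best one. This second step is the longest part of the argument. It needs deviation bounds in both directions, an inverted Bernstein bound, a second penalty function, and a case analysis.

We avoid both steps. Given the past and the *unordered* sample, the next example is uniformly distributed among those that remain. Hence the empirical risk of the current hypothesis on the remaining examples is exactly the conditional expectation of the next on-line loss. The scores can therefore be compared with the on-line loss directly, and true risks enter only through the fact that each score is an upper confidence bound. One lemma gives both comparisons, and a deterministic averaging step finishes the proof. As a by-product, the factor $(\ln n)^2$ above can be replaced by $\ln n$.

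Risk bounds for on-line learners go back to Littlestone [5], and the tools we use are known. Our lemma is a form of an inequality of Freedman [4], combined with a union bound over integer levels as in [3, Proposition 2]. Zhang [8] also works directly with exponential moments in this setting. Bounding a minimum over the ensemble by an average comes from [2, 3]. The conditional expectation identity is the basic fact behind martingale treatments of sampling without replacement [6], and Shamir [7, Lemma 1] uses it, in expectation, for on-line iterates. The closest argument we know is that of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [1], who also pair an ordinary martingale with one coming from exchangeability. Theirs runs backwards and controls the leave-one-out error of a permutation-invariant learner. Our contribution is to use the identity to eliminate the oracle inequality from the analysis of the selection rule.

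**Notation.** The examples $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. We abbreviate the loss $\ell(h(X),Y)$ of a hypothesis $h$ on $Z=(X,Y)$ to $\ell(h,Z)$, and we assume $0\le\ell\le1$ throughout. We write $\mathrm{risk}(h)=\mathbb E\,\ell(h,Z)$, where $Z$ is a fresh example. An on-line algorithm produces an *ensemble* $H_0,\dots,H_{n-1}$, in which $H_t$ is a function of $Z_1,\dots,Z_t$. (For a randomized algorithm, condition on its internal randomness.)

## 2 A bound on the average empirical risk

For $0\le t<n$, let
$$
R_t=\frac1{n-t}\sum_{i=t+1}^{n}\ell(H_t,Z_i),\qquad
\overline R_t=\frac1{n-t}\sum_{i=t}^{n-1}R_i,\qquad
M_{t,n}=\frac1{n-t}\sum_{i=t}^{n-1}\ell(H_i,Z_{i+1}).
$$
Thus $R_t$ is the empirical risk of $H_t$ on the examples it has not seen, and $M_n=M_{0,n}$. Fix $0<\delta\le1$ and set
$$
C=\ln\frac{2n(n+2)}{\delta},\qquad
\mathcal E(r,t)=\frac{8C}{3(n-t)}+\sqrt{\frac{2Cr}{n-t}}.
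$$
This is the penalty denoted $\mathcal E_{\delta/2}$ in [3].

We will use the following implication, valid for $y,z,b\ge0$:
$$
y\le z+\sqrt{by}\quad\Longrightarrow\quad y\le z+\sqrt{bz}+b. \tag{1}
$$
Indeed, the premise reads $\sqrt y\,(\sqrt y-\sqrt b)\le z$, which forces $\sqrt y\le\sqrt z+\sqrt b$. Substituting this into the right-hand side of the premise gives the conclusion.

**Lemma 1** *Let $L_1,\dots,L_m\in[0,1]$ be adapted to a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$. Put $S=\sum_jL_j$ and $T=\sum_j\mathbb E[L_j\mid\mathcal F_{j-1}]$. Then, with probability at least $1-me^{-C}$,*
$$
T<S+\sqrt{2CS}+2C+1.
$$

*Proof.* Let $0<\lambda<1$ and $a=\lambda-\lambda^2/2>0$. For $x\in[0,1]$ we have $e^{-\lambda x}\le1-\lambda x+\lambda^2x^2/2\le1-ax$. Hence $\mathbb E[e^{-\lambda L_j}\mid\mathcal F_{j-1}]\le\exp(-a\,\mathbb E[L_j\mid\mathcal F_{j-1}])$, and successive conditioning gives $\mathbb E\,e^{aT-\lambda S}\le1$.

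For an integer $0\le k\le m$, consider the event
$$
T\ge k>S+\sqrt{2Ck}.
$$
It is empty if $k\le2C$. If $k>2C$, take $\lambda=\sqrt{2C/k}$. On the event we have $aT-\lambda S\ge\lambda(k-S)-\lambda^2k/2>C$, so its probability is at most $e^{-C}$ by Markov's inequality.

With probability at least $1-me^{-C}$, none of these events occurs. Then $k=\lfloor T\rfloor$ satisfies $k\le S+\sqrt{2Ck}$, and (1) gives $T<k+1\le S+\sqrt{2CS}+2C+1$. ∎

We now apply the lemma under the two filtrations.

**Proposition 2** *For any on-line algorithm, with probability at least $1-\delta$, the following hold for all $0\le t<n$:*
$$
\mathrm{risk}(H_t)<R_t+\mathcal E(R_t,t), \tag{2}
$$
$$
\overline R_t<M_{t,n}+\mathcal E(M_{t,n},t). \tag{3}
$$

*Proof.* Fix $t$ and let $m=n-t$. Since $C\ge\ln6>3/2$, we have $2C+1\le8C/3$. The conclusion of Lemma 1 therefore implies
$$
T/m<S/m+\mathcal E(S/m,t).
$$

For (2), take $L_j=\ell(H_t,Z_{t+j})$ and $\mathcal F_j=\sigma(Z_1,\dots,Z_{t+j})$. Then $S/m=R_t$ and $T/m=\mathrm{risk}(H_t)$.

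For (3), generate the sample as $Z_i=W_{\pi(i)}$, where $W_1,\dots,W_n$ are i.i.d. examples and $\pi$ is an independent uniform permutation of $\{1,\dots,n\}$. This does not change the law of the sample. Let
$$
\mathcal G_i=\sigma\bigl(W_1,\dots,W_n,\pi(1),\dots,\pi(i)\bigr).
$$
Given $\mathcal G_i$, the hypothesis $H_i$ is fixed and $\pi(i+1)$ is uniform on the $n-i$ unused indices. Therefore
$$
\mathbb E\bigl[\ell(H_i,Z_{i+1})\mid\mathcal G_i\bigr]
=\frac1{n-i}\sum_{s\notin\{\pi(1),\dots,\pi(i)\}}\ell(H_i,W_s)=R_i. \tag{4}
$$
Taking $L_j=\ell(H_{t+j-1},Z_{t+j})$ and $\mathcal F_j=\mathcal G_{t+j}$ thus gives $S/m=M_{t,n}$ and $T/m=\overline R_t$.

The probability that any of the $2n$ inequalities fails is at most $2n^2e^{-C}\le\delta$. ∎

## 3 Bounding the risk of the selected hypothesis

The rule of [3] returns $\widehat H=H_\tau$, where $\tau$ is any index attaining the lowest score
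$$
u=\min_{0\le i<n}\bigl(R_i+\mathcal E(R_i,i)\bigr). \tag{5}
$$
The risk bound in [3] is expressed through the increasing functions
$$
f_t(x)=x+\frac{11C}{3}\,\frac{\ln(n-t)+1}{n-t}+2\sqrt{\frac{2Cx}{n-t}},\qquad x\ge0.
$$
It remains to compare $u$ with $\overline R_t$, which involves no probability.

**Lemma 3** *For every sample and every $0\le t<n$,*
$$
u\le f_t(\overline R_t)+\frac{40C}{3(n-t)}.
$$

*Proof.* For every $i$,
$$
u\le R_i+\mathcal E(u,i). \tag{6}
$$
This is trivial if $u\le R_i$. Otherwise it follows from (5), since $\mathcal E(\cdot,i)$ is increasing.

Put $m=n-t$, $\varepsilon=C/m$, and $\Lambda=1+\ln m$. Average (6) over $i=t,\dots,n-1$, using $\sum_{k=1}^m1/k\le\Lambda$ and $\sum_{k=1}^m1/\sqrt k\le2\sqrt m$. This gives
$$
u\le\overline R_t+\tfrac83\varepsilon\Lambda+\sqrt{8\varepsilon u}.
$$
By (1) and the subadditivity of the square root,
$$
u\le\overline R_t+\tfrac83\varepsilon\Lambda+\sqrt{8\varepsilon\overline R_t}+8\varepsilon\sqrt{\Lambda/3}+8\varepsilon.
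$$
Since $8\sqrt{\Lambda/3}\le\Lambda+\frac{16}3$ by the AM–GM inequality, the right-hand side is at most $f_t(\overline R_t)+\frac{40}3\varepsilon$. ∎

The main theorem now follows by chaining the three bounds.

**Theorem 4** *Let $0\le\ell\le1$ and $0<\delta\le1$. Run an arbitrary on-line algorithm on $n$ i.i.d. examples, and select $\widehat H$ from its ensemble by (5). Then*
$$
\mathbb P\left(\mathrm{risk}(\widehat H)\ge\min_{0\le t<n}f_t\left(M_{t,n}+\frac{16C}{n-t}+\sqrt{\frac{2CM_{t,n}}{n-t}}\right)\right)\le\delta. \tag{7}
$$
*In particular, the bound of [3, Theorem 4] holds: with $A=\ln\frac{2n(n+3)}{\delta}$,*
$$
\mathbb P\left(\mathrm{risk}(\widehat H)\ge\min_{0\le t<n}f_t\left(M_{t,n}+\frac{36A}{n-t}+2\sqrt{\frac{AM_{t,n}}{n-t}}\right)\right)\le\delta. \tag{8}
$$

*Proof.* Note that $f_t(x)+d\le f_t(x+d)$ for $d\ge0$. On the event of Proposition 2, apply (2), Lemma 3, and (3) in turn. For every $t$,
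$$
\mathrm{risk}(\widehat H)<u
\le f_t\left(\overline R_t+\frac{40C}{3(n-t)}\right)
\le f_t\left(M_{t,n}+\mathcal E(M_{t,n},t)+\frac{40C}{3(n-t)}\right).
$$
As $\frac83+\frac{40}3=16$, this proves (7). Inequality (8) follows because $C\le A$ and each $f_t$ is increasing. ∎

The proof is now complete, and taking $t=0$ gives the bound in terms of $M_n$. A small change in the averaging step also removes the factor $\ln(n-t)$, at the price of larger constants.

**Corollary 5** *Under the assumptions of Theorem 4, with probability at least $1-\delta$,*
$$
\mathrm{risk}(\widehat H)<\min_{0\le t<n}\left(M_{t,n}+8\sqrt{\frac{CM_{t,n}}{n-t}}+\frac{53C}{n-t}\right).
$$

*Proof.* By (6), $R_i\ge0$, and $\min\{x,y\}\le\sqrt{xy}$,
$$
u-R_i\le\sqrt{\frac{2Cu}{n-i}}+\min\left\{u,\frac{8C}{3(n-i)}\right\}\le\sqrt{\frac{10Cu}{n-i}}.
$$
Fix $t$ and put $\varepsilon=C/(n-t)$. Averaging over $i\ge t$ gives $u\le\overline R_t+\sqrt{40\varepsilon u}$, so (1) yields $u\le\overline R_t+\sqrt{40\varepsilon\overline R_t}+40\varepsilon$. On the event of Proposition 2,
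$$
\overline R_t<M_{t,n}+\sqrt{2\varepsilon M_{t,n}}+\tfrac83\varepsilon\le\Bigl(\sqrt{M_{t,n}}+\sqrt{8\varepsilon/3}\Bigr)^2.
$$
Hence
$$
\mathrm{risk}(\widehat H)<u\le M_{t,n}+\bigl(\sqrt2+\sqrt{40}\bigr)\sqrt{\varepsilon M_{t,n}}+\Bigl(\tfrac83+\sqrt{320/3}+40\Bigr)\varepsilon.
$$
The two coefficients are smaller than $8$ and $53$, respectively. ∎

**Remark on the penalty.** The selection rule in [3, Eq. (5)] uses $\mathcal E$, as ours does, but [3] also works with the larger penalty $c_{\delta/2}(r,i)=\mathcal E\bigl(r+\sqrt{2Cr/(n-i)},\,i\bigr)$. Our results hold equally if this is used in (5). Inequality (2) still gives $\mathrm{risk}(\widehat H)<u$, so only (6) needs checking. If $R_i+\sqrt{2CR_i/(n-i)}\le u$, it follows by monotonicity. Otherwise either $u\le R_i$ or $u<R_i+\sqrt{2Cu/(n-i)}$, and each of these implies (6).

**Remark on the original proof.** Our argument also bypasses two steps that do not go through as printed in the proceedings version of [3]. First, display (9) there invokes the oracle inequality with $c_{\delta/2}$, whereas Lemma 3 of that paper provides $2c_{\delta/2}$. Second, the subsequent appeal to concavity uses $\sum_{k\le m}\sqrt{r_k/k}\le2\sqrt{\sum_{k\le m}r_k}$, which fails for $r_k=1/k$ and large $m$. Theorem 4 above shows that the stated bound is nevertheless correct, constants included.

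## 4 Conclusions and open questions

For i.i.d. examples and losses in $[0,1]$, the tail bound of Cesa-Bianchi and Gentile follows from one exponential moment estimate, the identity (4), and an average over the ensemble. The same ingredients show that, at fixed confidence, their hypothesis has risk $O((\ln n)/n)$ when the cumulative loss $nM_n$ is bounded.

We do not settle the other two questions raised in [3], which ask whether the logarithms can be reduced to $\ln(nM_n)$ and what lower bounds hold. Our remaining factor $\ln n$ comes from $C$, which is part of the penalty itself, so a different penalty is a natural starting point for the first question.
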